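# A TRICHOTOMY FOR MARKOV DECISION PROCESSES WITH LINEAR RECURRENT DISCOUNT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the discount function of a finite Markov Decision Process is a finite sum of decreasing exponentials, some optimal policy is stationary from a finite time on, and it can be computed. A periodic modulation of the discount function is known to destroy stationarity. We determine what replaces it for every summable linear recurrent discount function, that is, when the discount factors may be complex or repeated. All numerical data are algebraic.

There are three cases, which can be read off the discount factors. In the first, the sets of optimal actions are eventually periodic and can be found by an algorithm. In the second, they are eventually governed by almost periodic sequences. In the third, *every computable sequence of action sets* occurs at a state of some finite model, and no algorithm finds an exactly optimal first action for all models. The third case includes a positive, decreasing sum of four exponentials. Its conclusions also hold for summable hyperbolic and power law learning discount functions with rational exponent and an arbitrarily weak seasonal factor of irrational period.

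We also show that nothing worse can happen. If the values of a discount function are exactly computable and its tails can be bounded effectively, then in each finite model the sets of optimal actions are computable, ties included. In the third case a program for an optimal policy therefore always exists, but it cannot be computed from the model.

## 1. Introduction

**1.1. Markov Decision Processes.** A *model* consists of a finite state space $\mathbf X$, finite action sets $\mathbf A(x)$, transition probabilities $p(y|x,a)$ and rewards $r(x,a)$. None of these depends on time. The numbers are real algebraic, so a model is a finite object on which we can do exact arithmetic. A *discount function* is an absolutely summable real sequence $f$. Define

$$V_n(x)=\sup_\pi \mathbb E_x^\pi\sum_{j=0}^\infty f(n+j)\,r(x_j,a_j),\qquad Q_n(x,a)=f(n)r(x,a)+\sum_y p(y|x,a)V_{n+1}(y).$$

The optimality equation is $V_n(x)=\max_a Q_n(x,a)$. Its set of maximizers is the *conserving set* $\Gamma(x,n)$. The loss of a policy is the expected sum of the terms $V_n(x_n)-Q_n(x_n,a_n)$. Hence a policy is optimal if and only if it almost surely uses conserving actions.

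We need three properties of discount functions.

- $f$ is *effective* if its values are algebraic and can be computed exactly, and given a rational $\varepsilon>0$ we can compute $N$ with $\sum_{n\ge N}|f(n)|<\varepsilon$.
- $f$ is *linear recurrent* if its values are algebraic and, for all large $n$,
$$f(n)=\sum_{k=1}^K p_k(n)\beta_k^n. \tag{1.1}$$
Here the *roots* $\beta_k$ are distinct complex algebraic numbers with $0<|\beta_k|<1$, and the $p_k$ are nonzero polynomials with algebraic coefficients. A root is *repeated* if $p_k$ is not constant. It is *aperiodic* if $\beta_k/|\beta_k|$ is not a root of unity. Linear recurrent functions are effective.
- $f$ is *universal* if the following holds for every finite set $B$ and every computable sequence $B_0,B_1,\ldots$ of nonempty subsets of $B$. Some model has a state $x^*$ with $\mathbf A(x^*)=B$, with $p(x^*|x^*,a)=1/2$ for all $a$, and with $\Gamma(x^*,n)=B_n$ for all $n\ge0$.

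In the last definition, a process started at $x^*$ is there with positive probability at every time. No optimal policy can avoid the prescribed sequence.

**1.2. Earlier work.** A Markov policy is *$N$-stationary* if it does not depend on time from time $N$ on. Feinberg and Shwartz [1] proved that finite sums of positive exponentials admit $N$-stationary optimal policies, and gave an algorithm to find them. The complexity of this problem is studied in [4, 5]. Carmon [2] and Carmon and Shwartz [3] extended the result to suitably convergent infinite sums.

Our starting point is Example 4.3 of [2]. It gives a decreasing discount function $\beta^nh(n)$, with $h$ of period 6, and a model with no $N$-stationary optimal policy. This function is itself a finite sum of exponentials, but with complex discount factors. We ask what structure optimal policies have for such sums, and whether they can still be computed.

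For fully observed finite models, Balaji et al. [6] proved that the finite horizon problem is EXPTIME-complete. Gan et al. [7] proved EXPTIME-hardness for equilibria under time-varying discounting. Undecidability is known under partial observation [8], and uncomputable best responses are known against computable opponents in discounted repeated games [9]. In our setting the state is finite and observed, and the discount function is fixed in advance.

**1.3. Results.** The first result limits how complicated optimal behavior can be.

**Theorem 1.1.** *If $f$ is effective, then for each model the map $(x,n)\mapsto\Gamma(x,n)$ is computable. In particular, each model has a computable optimal Markov policy.*

The difficulty lies in ties, which an approximation of the values cannot confirm by itself. The main result determines when this limit is reached.

**Theorem 1.2.** *Let $f$ be linear recurrent.*

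*(i) Suppose no root is aperiodic. Then in every model $\Gamma(x,n)$ is eventually periodic in $n$. An algorithm finds its initial and periodic parts from the model.*

*(ii) Suppose aperiodic roots exist, none of them is repeated, and all of them have the least modulus among the roots. Then for every model and every $x,a$ there is an almost periodic sequence $\psi\ge0$ such that, for large $n$, $a\in\Gamma(x,n)$ if and only if $\psi(n)=0$. Some models have no eventually periodic optimal policy, but $f$ is not universal.*

*(iii) In all remaining cases $f$ is universal. Moreover, no algorithm takes a model and a state $x$ and always returns an element of $\Gamma(x,0)$.*

Here *almost periodic* means a uniform limit of trigonometric polynomials. Part (i) is a routine extension of [1], and the main work is in part (iii). In that case, by Theorem 1.1, the sequences of conserving sets that occur are exactly the computable ones.

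The method also reaches seasonal versions of the hyperbolic and learning curve functions that motivated [2].

**Theorem 1.3.** *The conclusions of Theorem 1.2(iii) hold for*

$$f(n)=\beta^n\big(c_1+c_2(n+n_0)^{-s}\big)\big(1+c_3\cos 2\pi n\alpha\big),$$

*where $s>0$ is rational, $\alpha$ is irrational, $e^{2\pi i\alpha}$ is algebraic, the other parameters are real algebraic, $n_0>0$ and $c_2c_3\ne0$. For summability we assume either $0<\beta<1$, or $\beta=1$, $c_1=0$ and $s>1$.*

These results concern exact optimality. For effective $f$, an $\varepsilon$-optimal policy can always be found by truncating the horizon.

Section 2 proves Theorem 1.1. Section 3 shows that the optimality equation can run a program, provided that it can tell the time. Section 4 extracts the time from an aperiodic root. Section 5 completes the proofs and gives examples.

## 2. Effective discount functions

**2.1. Resolving ties by counting dimensions.** Every tie before time $N$ is an affine equation in the single vector $V_N\in\mathbb R^{\mathbf X}$. So only boundedly many ties are independent. We supply their number to the algorithm as advice. The use of a rank as advice is familiar from computable linear algebra [10].

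*Proof of Theorem 1.1.* Consider the problem with horizon $N$ and terminal reward vector $u\in\mathbb R^{\mathbf X}$. Choose a time $n<N$, a state $x$, two actions at $x$, and deterministic decision rules for the times $n+1,\ldots,N-1$. The difference between the payoffs of the two actions, each followed by these rules, is an affine function of $u$. Let $\mathcal L_N$ be the finite set of all such functions. Their coefficients can be computed exactly.

The signs of the numbers $\ell(V_N)$, $\ell\in\mathcal L_N$, determine all $\Gamma(x,n)$ with $n<N$ by backward induction. Indeed, once conserving rules are known for the times $n+1,\ldots,N-1$, each difference $Q_n(x,a)-Q_n(x,b)$ equals $\ell(V_N)$ for a known $\ell$.

Let $\mathcal Z_N=\{\ell\in\mathcal L_N:\ell(V_N)=0\}$, and let $k_N\le|\mathbf X|$ be the dimension of its linear span. Put $k=\liminf k_N$, and choose $N_0$ so that $k_N\ge k$ for $N\ge N_0$. Our program contains the two integers $k$ and $N_0$.

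Given $n$, it searches through all pairs $(N,j)$ with $N>\max(n,N_0)$. For each pair it approximates all the numbers $\ell(V_N)$ within $2^{-j}$, by truncating the horizon. Let $\mathcal U$ be the set of those $\ell$ whose approximation has absolute value at most $2^{-j}$. The search stops when $\dim\operatorname{span}\mathcal U\le k$.

Always $\mathcal U\supseteq\mathcal Z_N$, with equality for large $j$. Since $k_N=k$ infinitely often, the search stops. When it does, $k\le k_N\le\dim\operatorname{span}\mathcal U\le k$, so the two sets have the same span. Every $\ell\in\mathcal U$ therefore vanishes at $V_N$. For every other $\ell$, the approximation has the correct sign. We thus know all the signs, and obtain $\Gamma(x,n)$. □

**2.2. Notes.** The proof does not use the time homogeneity of the model. It applies unchanged to the general weighted criteria $\sum_k f_k(n)r_k(x,a)$ of [2], when each $f_k$ is effective. It gives no way to find $k$ and $N_0$, and Theorem 1.2(iii) shows that in general there is none.

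## 3. Computing with value functions

Fix $f$. All coefficients and multipliers used to build sequences below are algebraic. We write $u^+=\max(u,0)$, and $\|\cdot\|$ is the maximum norm.

**3.1. Signals.** Let $\mathcal V$ be the set of sequences $(V_n(x))_{n\ge0}$, over all models and states. A *signal* is a difference of two members of $\mathcal V$. Signals are bounded. A vector or complex sequence is a signal if its real coordinates are.

A *PL map* is a map whose coordinates are built from the variables by linear combinations, maxima and minima. There are no constant terms, so PL maps are positively homogeneous. An example is $\operatorname{clip}(z,c)$, which truncates each coordinate of $z$ to $[-c^+,c^+]$. The identity

$$\max(u-u',\,w-w')=\max(u+w',\,w+u')-(u'+w') \tag{3.1}$$

shows that each coordinate of a PL map is a difference of two maxima of linear forms.

The following lemma adapts to the infinite horizon an idea of [6], where value iteration evaluates programs with maxima and sums, and subtraction is handled by a common offset.

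**Lemma 3.1.** *(a) The sequence $f$ is a signal. If $y$ is a signal, so are $(y_{n+1})$ and $(F(y_n))$ for any PL map $F$.*

*(b) Let $F$ be a PL map. For all sufficiently small $\lambda>0$, with a threshold depending only on $F$, and for every signal $y$, the recursion*
$$z_n=F(y_n,\lambda z_{n+1})$$
*has a unique bounded solution, and this solution is a signal.*

*(c) Given real signals $y^a$, indexed by a finite set $B$, some model has a state $x^*$ with $\mathbf A(x^*)=B$, $p(x^*|x^*,a)=1/2$ and $\Gamma(x^*,n)=\arg\max_a y^a_{n+1}$.*

*The models and the threshold can be computed from the given models and maps.*

*Proof.* (a) We may take disjoint unions of models and multiply rewards by positive constants. A state that pays 1 and moves to an absorbing state of reward zero has value $f(n)$. A state that pays nothing and moves to $x$ has value $V_{n+1}(x)$.

A new state offering the actions of both $x$ and $x'$ has value $\max(V_n(x),V_n(x'))$. A new state offering pairs of such actions, with averaged rewards and transitions, has the average of the two values. So $\mathcal V$ is closed under sums, positive multiples, maxima and shifts. Now use (3.1).

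(b) Let $z$ have $d$ coordinates, and write $F_i=F_{i,+}-F_{i,-}$, where

$$F_{i,\pm}(y,z)=\max_{b\in I(i,\pm)}\Big(\ell_b(y)+\sum_j c_{bj}z^j\Big)$$

and the $\ell_b$ are linear. Choose one $u\in\mathcal V$ such that each sequence $2(\ell_b(y_n)+u_n)$ is the value of some state $x_b$.

Add $2d$ states $(i,\pm)$. An action at $(i,\pm)$ consists of an index $b\in I(i,\pm)$ and an action $a$ of $x_b$. It pays $r(x_b,a)/2$. It moves to an old state $x$ with probability $p(x|x_b,a)/2$, to $(j,+)$ with probability $\frac1{4d}+\lambda c_{bj}$, and to $(j,-)$ with probability $\frac1{4d}-\lambda c_{bj}$. For small $\lambda$ this is a probability distribution.

With $z^j_n=V_n(j,+)-V_n(j,-)$, the optimality equation reads

$$V_n(i,\pm)=F_{i,\pm}(y_n,\lambda z_{n+1})+u_n+\frac1{4d}\sum_j\big(V_{n+1}(j,+)+V_{n+1}(j,-)\big).$$

Subtracting gives the recursion. For small $\lambda$ it is a contraction, so its bounded solution is unique.

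(c) Choose $u\in\mathcal V$ such that each $y^a+u$ is the value of a state $x_a$. Let action $a$ at $x^*$ pay nothing and lead to $x^*$ or $x_a$ with equal probabilities. □

**3.2. Restarts.** The recursion in Lemma 3.1 runs backward from infinity, so a computation has no natural starting time. We restart it whenever a given signal $\rho$ has a pulse. A weak pulse may corrupt the old computation without starting a new one. We therefore keep a signal $v$ that is positive only when the computation is intact.

**Lemma 3.2.** *Let $\rho$ and $s$ be nonnegative signals, let $\lambda>0$ be sufficiently small, and put $b_n=\sup_{j\ge1}\lambda^j\rho_{n+j}$. There are a signal $v\ge0$ and, for each $n$ with $v_n>0$, a time $m(n)\ge n$ with $\rho_{m(n)}>0$, having the following properties.*

*(a) For every signal $y$ with $\|y_n\|\le s_n$, every PL map $G$ of its space into itself, and all sufficiently small $\mu>0$, some signal $z$ satisfies*
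$$z_n=\mu^{t}G^{t}(y_{m(n)}),\qquad t=m(n)-n,$$
*whenever $v_n>0$. Here $G^t$ is the $t$-th iterate.*

*(b) Call $m$ strong if $\rho_m\ge2s_m>0$ and $\rho_m\ge8b_m$. If $m$ is strong, $n\le m$, and $\rho$ vanishes on $[n,m)$, then $v_n\ge\lambda^{m-n}\rho_m/4$ and $m(n)=m$.*

*Proof.* Since $b_n=\max(\lambda\rho_{n+1},\lambda b_{n+1})$, the sequence $b$ is a signal. Use Lemma 3.1 to define

$$v_n=(\lambda v_{n+1}-\rho_n)^++(\rho_n-2b_n-s_n)^+,$$
$$z_n=\operatorname{clip}\big(\mu G(z_{n+1}),\,2b_n-\rho_n\big)+\operatorname{clip}\big(y_n,\,\rho_n-2b_n\big),$$

with $\mu$ so small that also $\|\mu G(z)\|\le\lambda\|z\|$ for all $z$. We have $v_n\le\max(\rho_n,\lambda v_{n+1})$ and $\|z_n\|\le\max(\rho_n,\lambda\|z_{n+1}\|)$. Iterating gives $\lambda v_{n+1}\le b_n$ and $\|\mu G(z_{n+1})\|\le b_n$.

If $v_n>0$, exactly one of the following therefore holds.

- $\rho_n<\lambda v_{n+1}\le b_n$. Then $z_n=\mu G(z_{n+1})$ and $v_{n+1}\ge v_n/\lambda$.
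- $\rho_n>2b_n+s_n$. Then $z_n=y_n$.

As $v$ is bounded, the first alternative cannot hold at all times from $n$ on. Let $m(n)$ be the first time from $n$ on at which the second holds. This gives (a).

If $m$ is strong, the second alternative holds at $m$ and $v_m\ge\rho_m/4$. Also $v_n=\lambda v_{n+1}$ wherever $\rho_n=0$. This gives (b). □

We call $m(n)-n$ the *age* at time $n$.

**3.3. Clocks.** A computation can count its own age. To output a prescribed sequence, it must also learn the absolute time. It turns out that a rough test of its starting time is enough.

A *clock* for $f$ consists of $\rho,s,\lambda$ as in Lemma 3.2, a signal $w$ with $0\le w\le v$, a constant $K$, and an infinite set $H$ of pairs of positive integers. For each $(m,t)\in H$ we require:

- **(C1)** $2t\le m\le Kt$, the time $m$ is strong, and $\rho$ vanishes on $[m-t,m)$.
- **(C2)** $w_{m-t}\ge K^{-t}$.
- **(C3)** If $w_n>0$ and the age at $n$ is $t$, then $|m(n)-m|<t$.

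We also require that pairs can be found quickly:

- **(C4)** Given $N$ in unary, some multitape Turing machine outputs in unary a pair $(m,t)\in H$ with $t\ge N$, in at most $Kt$ steps.

These conditions imply, for $(m,t)\in H$:

$$m-t\ \text{ is the only time } n \text{ with } w_n>0 \text{ and age } t. \tag{3.2}$$

Indeed, $m-t$ is such a time by (C1), (C2) and Lemma 3.2(b). Let $n$ be any such time. If $m(n)<m$, then (C3) and (C1) give $\rho_{m(n)}=0$, which is impossible. If $m(n)>m$, then (C3) gives $m-t<n<m$, and Lemma 3.2(b) gives $m(n)=m$, a contradiction.

**Theorem 3.3.** *If $f$ has a clock, then $f$ is universal, and no algorithm returns an element of $\Gamma(x,0)$ for all models and states.*

*Proof.* Given a program deciding a set $E\subseteq\{1,2,\ldots\}$, we construct a nonnegative signal that is positive exactly on $E$.

*Step 1: machines as PL maps.* We use machines with a finite control and finitely many binary stacks. In one *tick*, a machine may read and replace a bounded number of top letters of each stack. It can thus perform any fixed number of Turing machine steps per tick.

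As in [11], encode a word $W=c_1\cdots c_k$ by $[W]=\sum_j(2c_j+1)4^{-j}$. Encode a configuration by the vector $\zeta$ consisting of the number of the control state and the codes of the stacks. Configurations that agree in everything the machine reads lie in a compact rational box $R$, and these finitely many boxes are disjoint. On $R$, a tick is given by $\zeta\mapsto A_R(1,\zeta)$ for a rational linear map $A_R$. For a large integer $M$, the PL map

$$G(u,\zeta)=\Big(u,\ \sum_R\operatorname{clip}\big(A_R(u,\zeta),\ M(u-M\operatorname{dist}(\zeta,uR))\big)\Big)$$

performs one tick on $(1,\zeta)$. Here, for $R=\prod_j[l_j,h_j]$, we put $\operatorname{dist}(\zeta,uR)=\max_j\max(l_ju-\zeta_j,\ \zeta_j-h_ju,\ 0)$.

*Step 2: the machine.* Put $m_0=t_0=n_0=n_{-1}=0$. Our machine starts from $\zeta=0$ and selects pairs $(m_i,t_i)\in H$, $i\ge1$, with $t_i>m_{i-1}$. The numbers $n_i=m_i-t_i$ then increase strictly.

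Let $W_i$ be the word with one letter for each of the times $n=n_i,n_i-1,\ldots,n_{i-2}+1$, in this order. The letter for $n$ is 1 if and only if $n\le n_{i-1}$ and $n\in E$. We arrange that:

- for $e\in\{1,2\}$, the control state is $e$ exactly at the ticks $t_i$ with $i\equiv e\pmod 2$;
- at tick $t_i$ the first stack holds $W_i$.

The machine keeps a signed unary counter, decreased by one at every tick. Stage $i$ begins at tick $t_{i-1}$, with the counter at zero. The machine first computes $E\cap[1,n_{i-1}]$, counting the Turing steps this takes. It lets $N$ be that count plus $m_{i-1}+8$, and obtains $(m_i,t_i)$ from (C4). It writes $W_i$, adds $t_i-t_{i-1}$ to the counter, and waits for the counter to reach zero.

Apart from waiting, the stage takes at most $K't_i$ Turing steps, where $K'$ depends only on the clock. Let the machine do $4K'$ steps per tick. Since $t_{i-1}<t_i/2$, it starts waiting before tick $t_i$, as required.

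*Step 3: delivering the words.* Apply Lemma 3.2(a) to $G$ and $y_n=s_n(1,0,\ldots,0)$. Take $\mu$ so small that $\mu^t\sup_n s_n\le K^{-t}$ for all $t\ge1$. Write $z_n=(u_n,q_n,x_n,\ldots)$, where $q_n$ is the coordinate of the control state and $x_n$ that of the first stack. For $e\in\{1,2\}$ define the signal

$$h^e_n=\operatorname{clip}\big((u_n,x_n),\ \min(w_n,\ u_n-|q_n-eu_n|)\big).$$

If $h^e_n\ne0$, then $w_n>0$. So $z_n$ is a multiple of an exact configuration, whose control state must be $e$. The age at $n$ is then some $t_i$ with $i\equiv e$, and (3.2) gives $n=n_i$. Conversely, at $n=n_i$ with $i\equiv e$ we have $0<u_n\le w_n$ by (C1) and (C2). Hence $h_n^e=u_n(1,[W_i])$.

*Step 4: reading the words.* Define PL maps

$$\operatorname{top}(u,x)=\min(u,4x-2u)^+,\qquad \operatorname{pop}(u,x)=(\min(u,4x'),\,x'),$$

where $x'=4x-u-2\operatorname{top}(u,x)$. For a nonempty word $W$, $\operatorname{top}(1,[W])$ is its first letter. The vector $\operatorname{pop}(1,[W])$ is $(1,[W'])$ if the rest $W'$ of the word is nonempty, and $(0,0)$ otherwise.

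For small $\nu>0$, let the signal $g^e$ solve $g_n^e=h_n^e+\nu\operatorname{pop}(g^e_{n+1})$. We can write down a bounded solution, which must be $g^e$. It is zero at time 0. For $i\equiv e$ and $n_{i-2}<n\le n_i$, it is $\nu^{n_i-n}u_{n_i}(1,[W])$, where $W$ is $W_i$ without its first $n_i-n$ letters. Each word is exhausted just when the next one of the same parity arrives.

Every $n\ge1$ belongs to some interval $(n_{i-2},n_{i-1}]$. Hence $\operatorname{top}(g^1_n)+\operatorname{top}(g^2_n)$ is positive exactly on $E$.

*Step 5: conclusions.* Given $(B_n)$, let $-y^a$ be the signal constructed for $E=\{n+1:a\notin B_n\}$. Lemma 3.1(c) gives $\Gamma(x^*,n)=B_n$. So $f$ is universal.

The construction is effective in the program for $E$, and can be applied to a program that never answers. In that case the machine stalls in stage 2. Only the all-zero word $W_1$ is delivered, and the resulting signal is zero.

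Given a Turing machine $\mathcal M$ and $a\in\{0,1\}$, use the program that runs $\mathcal M$ on the empty input, accepts if $\mathcal M$ halts with output $a$, and otherwise runs forever. Call the resulting signal $y^a$. Lemma 3.1(c) produces from $\mathcal M$ a model in which $\Gamma(x^*,0)=\{a\}$ whenever $\mathcal M$ halts with output $a$. An algorithm returning a conserving action would separate the machines with output 0 from those with output 1. These two sets are recursively inseparable. □

## 4. Constructing clocks

**4.1. Returns of a rotation.** Let $\xi=e^{2\pi i\alpha}$ be algebraic, with $\alpha$ irrational. Let $\theta_n\in(-\frac12,\frac12)$ be congruent to $n\alpha$ modulo 1. Baker's theorem on linear forms in logarithms [12] gives a positive integer $C$ such that

$$|\theta_n|\ge(2n)^{-C}\qquad(n\ge1). \tag{4.1}$$

Put $\tau_j=\theta_{18j}/18$, the residue of $j\alpha$ modulo $1/18$. Note that $\tau_j=\theta_j$ if $|\theta_j|<1/36$. For $n\ge1$ with $|\theta_n|<1/54$, call $j\ge1$ a *hit* for $n$ if

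$$\tfrac13<-\tau_j/\theta_n<1.$$

Hits exist by density. Let $J(n)$ be the least one. The reason for these constants will appear in Section 4.3.

**Lemma 4.1.** *After possibly replacing $\alpha$ by $-\alpha$, there is $c>0$ with the following property. For every sufficiently small rational $\varepsilon>0$ there are a rational $\kappa$ and an infinite set $H$ satisfying (C4), such that each $(m,t)\in H$ has $t\le\varepsilon m$ and $|m/t-\kappa|\le1/8$, and:*

*(a) $-2/m<\theta_m<0$ and $J(m)\ge cm$;*

*(b) if $m-t\le n<m$ and $-1/54<\theta_n<0$, then $|\theta_n|\ge c/t$ and $J(n)\le t$;*

*(c) $|\theta_{m-t}|<1/100$ and $ct\le J(m-t)\le t$.*

*Proof.* Let $q<q'$ be large consecutive denominators of the continued fraction of $\alpha$, with $\theta_q=-\eta<0$. By the standard properties of convergents [13], $0<\theta_{q'}<\eta<1/q'$, and $|\theta_d|\ge\eta$ for $0<d<q'$. Put $m=q+q'$. Then $-2/m<-\eta<\theta_m<0$.

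Suppose $n=m-d$ with $0<d<q'$ and $-1/54<\theta_n<0$. Then $\theta_d=\theta_m-\theta_n>-\eta$, so $\theta_d\ge\eta>|\theta_m|$. Consequently

$$0<\theta_d<|\theta_n|<2\theta_d,\qquad\text{and so}\quad J(n)\le d. \tag{4.2}$$

*Case 1: the partial quotients are bounded.* Then $|\theta_d|\ge c_0/d$ for all $d\ge1$ and some $c_0>0$. A hit $j$ for $n$ has $|\theta_{18j}|<18|\theta_n|$, so $J(n)\ge c_0/(324|\theta_n|)$.

Let $t$ be the largest convergent denominator with $t\le\varepsilon q'$ and $\theta_t>0$. Then $m/t$ is bounded, and $\theta_{m-t}=\theta_m-\theta_t\in(-2/t,0)$. The two lower bounds and (4.2) give (a)–(c).

*Case 2: the partial quotients are unbounded.* Changing the sign of $\alpha$ if necessary, we may assume that $q'/q$ is unbounded over our pairs. Use those with $q\le\varepsilon q'/2$. Put $l=\lfloor\varepsilon q'/q\rfloor-1\ge1$ and $t=(l+1)q$, so that $\varepsilon q'/2\le t\le\varepsilon q'$.

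For every $d$, the number $q\theta_d+d\eta$ is an integer. So if $0<d\le q'/2$ and $\theta_d>0$, then $\theta_d\ge1/(2q)$. With (4.2) this gives (b). A hit $j$ for $m$ has $0<\theta_{18j}<18/q'<1/(2q)$. Hence $18j>q'/2$, which gives (a).

Finally, $m-t=q'-lq$, so $\theta_{m-t}=\theta_{q'}+l\eta$ lies in $(l\eta,2l\eta)$, where $l\eta<\varepsilon/q$. Since $\theta_{lq}=-l\eta$, the number $lq\le t$ is a hit for $m-t$. Any hit $j$ has $-36l\eta<\theta_{18j}<-6l\eta$. The integer $q\theta_{18j}+18j\eta$ then exceeds $-36\varepsilon>-1$, so it is nonnegative. This gives $j>lq/3\ge t/6$ and proves (c).

In both cases $m/t$ is bounded. We may therefore choose $\kappa$ with $|m/t-\kappa|\le1/8$ infinitely often, and keep only those pairs.

It remains to check (C4). The number $\alpha$ can be computed to $k$ bits in time polynomial in $k$ [14]. By (4.1), $O(\log M)$ bits determine the convergent denominators up to $M$ and the signs of their residues. So these can be listed in time polynomial in $\log M$. Try $M=N,2N,4N,\ldots$ until a pair of $H$ with $t\ge N$ appears. This search and the conversion to unary take $O(t)$ steps. □

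Removing finitely many pairs preserves (C4). So from now on we need only consider large pairs of $H$.

**4.2. A repeated root.** If both $\gamma^n$ and $n\gamma^n$ are signals, their ratio tells the time. We allow small errors, for use in Theorem 1.3.

**Lemma 4.2.** *Suppose there are complex signals*
$$Y_n=\sigma_n\big(\xi^n+O(n^{-C-1})\big),\qquad Y'_n=\sigma'_n\big(\xi^n+O(n^{-C-1})\big),$$
*with real $\sigma_n\sim\beta^nn^{-k}$ and $\sigma'_n\sim n\sigma_n$, where $0<\beta\le1$ and $k\ge0$. Then $f$ has a clock.*

*Proof.* Conjugating the signals if necessary, take $H$ from Lemma 4.1 with $\varepsilon<\min(c/10,1/2)$. By (4.1), $|\sin2\pi\theta_n|\ge|\theta_{2n}|\ge(4n)^{-C}$. Hence

$$\operatorname{Im}Y_n\sim\sigma_n\sin2\pi\theta_n,\qquad \operatorname{Im}Y'_n\sim n\sigma_n\sin2\pi\theta_n .$$

Define

$$\rho_n=\min\big(-\operatorname{Im}Y'_n,\ 30\operatorname{Re}Y_n+\operatorname{Im}Y'_n\big)^+,\qquad y_n=\tfrac12\big(|\operatorname{Im}Y_n|,\,|\operatorname{Im}Y'_n|,\,0\big),\qquad s_n=\|y_n\|.$$

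For large $n$, $\rho_n>0$ implies $-5/n<\theta_n<0$. By Lemma 4.1(b), $\rho$ vanishes on $[m-t,m)$ for large $(m,t)\in H$. By Lemma 4.1(a), $0<-\operatorname{Im}Y'_m\le13\sigma_m$. Thus $\rho_m=-\operatorname{Im}Y'_m=2s_m\ge\sigma_mm^{-O(1)}$.

If $\rho_{m+j}>0$ with $j\ge1$, then $|\theta_j|<5/m$, so $2j>(m/5)^{1/C}$ by (4.1). Also $\rho_{m+j}=O(\sigma_m)$. It follows that $b_m=o(\rho_m)$, which proves (C1).

Apply Lemma 3.2(a) with $G(z^1,z^2,z^3)=(z^1,z^2,z^3+z^1)$. If $v_n>0$ and the age $t$ is large, then $m(n)\ge t$ is large, and

$$z_n=\tfrac12\mu^t|\operatorname{Im}Y_{m(n)}|\cdot\big(1,\ m(n)(1+o(1)),\ t\big).$$

Put $w_n=\min\big(v_n,\ \tfrac12z_n^3-|z_n^2-\kappa z_n^3|\big)^+$. If $w_n>0$, then $|m(n)/t-\kappa|<\frac12+o(1)$, which gives (C3). At $n=m-t$, the second entry of the minimum is at least $z_n^3/4$. Both this and $v_n$ are at least $e^{-O(t)}$, which gives (C2). □

**4.3. An exact cancellation.** Now let $\gamma=|\gamma|\xi$, and suppose only that $\gamma^n$ is a signal. We want pulses from comparing it with a faster exponential. Comparing with $|\operatorname{Im}\gamma^n|$ is useless, since by (4.1) this is smaller than $|\gamma|^n$ by at most a polynomial factor. We construct a signal that is occasionally smaller by an exponential factor. It reads the future of the rotation at three speeds, and its terms cancel exactly until the first hit.

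**Lemma 4.3.** *For every sufficiently small $\lambda>0$ there is a real signal $D(\lambda)$ with $D_0(\lambda)=0$ such that, whenever $n\ge1$ and $|\theta_n|<1/54$,*
$$c'(n+J(n))^{-C}\ \le\ \frac{D_n(\lambda)}{|\gamma|^n\lambda^{J(n)}}\ \le\ 2 .$$
*Here $c'>0$ is a constant.*

*Proof.* Let $(L,r)$ be one of $(18,9),(9,4),(9,5),(6,3)$, and put $h_L=2\pi/L$. Consider the continuous function that equals $e^{-iry}$ at the multiples $y$ of $h_L$, and is a linear combination of $\cos y$ and $\sin y$ between consecutive multiples. Its derivative jumps at 0 by $2(\cos rh_L-\cos h_L)/\sin h_L$. This is nonzero, because $r\not\equiv\pm1\pmod L$.

Divide by this number, and call the result $\Phi_{L,r}$. Then:

- $\Phi_{L,r}(y+h_L)=e^{-irh_L}\Phi_{L,r}(y)$;
- on $[-h_L,h_L]$, the function $\Phi_{L,r}(y)-(\sin y)^+$ is a linear combination of $e^{iy}$ and $e^{-iy}$.

Define

$$\Psi(x,y)=e^{9iy}\Phi_{18,9}(x+y)-e^{8iy}\Phi_{9,4}(x+2y)-e^{10iy}\Phi_{9,5}(x+2y)+e^{9iy}\Phi_{6,3}(x+3y).$$

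Each term has the form $\pm e^{irky}\Phi_{18/k,\,r}(x+ky)$. By the first property, $\Psi$ has period $h=2\pi/18$ in $y$.

Put $u=\sin(x+y)$ and $u'=\sin(x+3y)$, so that $u+u'=2\cos y\,\sin(x+2y)$. For $|x|\le h/3$ and $|y|\le2h/3$, the second property gives

$$\Psi(x,y)=e^{9iy}\,T(x,y)+R(x,y),\qquad T=u^++(u')^+-(u+u')^+ .$$

Here $R$ is a trigonometric polynomial whose frequencies in $y$ belong to $\{6,8,10,12\}$. The function $T$ equals $\min(|u|,|u'|)$ if $uu'<0$, and vanishes otherwise.

In particular, $T$ vanishes near $(0,\pm h/2)$. So $R(x,y+h)=R(x,y)$ on an open set, and hence everywhere. No frequency of $R$ is divisible by 18, and therefore $R=0$.

Now put

$$D_n(\lambda)=|\gamma|^n\sum_{j\ge0}\lambda^j\operatorname{Re}\Psi(2\pi n\alpha,\,2\pi j\alpha).$$

Let $|\theta_n|<1/54$. By periodicity, we may evaluate $\Psi$ at $(x,y)=(2\pi\theta_n,2\pi\tau_j)$. Term $j$ is nonzero exactly when $\theta_n+\tau_j$ and $\theta_n+3\tau_j$ have opposite signs. This never happens for $n=0$. For $n\ge1$ it means that $j$ is a hit.

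At a hit $|9y|<\pi/3$, so $T/2\le\operatorname{Re}\Psi\le1$. Moreover, for $k=1,3$,

$$|\sin2\pi(\theta_n+k\tau_j)|\ge|\theta_n+k\tau_j|\ge|\theta_{18(n+kj)}|/18 .$$

With (4.1) and $\lambda\le1/2$, this gives the stated bounds.

It remains to show that $D(\lambda)$ is a signal. The positively homogeneous extension of $\Phi_{L,r}$ to the plane is linear on each of $L$ sectors. It is a linear combination of functions $\min(\ell,\ell')^+$, with $\ell,\ell'$ linear, each supported on two adjacent sectors. All coefficients are algebraic, so it is a PL map. Hence $\varphi_n=|\gamma|^n\Phi_{L,r}(2\pi n\alpha)$ is a signal.

Up to sign, the corresponding term of $\Psi$ contributes the real part of $\sum_j\omega^j\varphi_{n+kj}$, where $\omega=\lambda\xi^{rk}|\gamma|^{-k}$. This sum is the average of $\sum_j\nu^j\varphi_{n+j}$ over the $k$ roots of $\nu^k=\omega$. Each of these solves $z_n=\varphi_n+\nu z_{n+1}$. The argument of $\nu$ does not depend on $\lambda$, so Lemma 3.1(b) applies for all small $\lambda$. □

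**4.4. A smaller root.** Comparing $D$ with a faster exponential gives the pulses. Comparing two versions of $D$ then eliminates the unknown $J(n)$ and reveals the time.

**Lemma 4.4.** *If $\gamma^n$ and $\delta^n$ are signals, where $\gamma=|\gamma|\xi$ and $\delta$ are algebraic and $0<|\delta|<|\gamma|<1$, then $f$ has a clock.*

*Proof.* Conjugating $\gamma$ if necessary, take $c$ from Lemma 4.1. Choose a small $\lambda_0$ with $|\gamma|\lambda_0^{c}<|\delta|$. Then choose a small $\varepsilon\le1/2$ with $|\gamma|\lambda_0^{2\varepsilon}>|\delta|$, and take the corresponding $H$ and $\kappa$. Define signals

$$s_n=\tfrac14\max(|\operatorname{Re}\delta^n|,|\operatorname{Im}\delta^n|),\qquad \chi_n=\tan(2\pi/54)\operatorname{Re}\gamma^n-|\operatorname{Im}\gamma^n|,$$
$$\rho_n=\min\big(4s_n-D_n(\lambda_0),\ \chi_n,\ -\operatorname{Im}\gamma^n\big)^+ .$$

We have $|\delta|^n/8\le s_n\le|\delta|^n/4$, and $\chi_n>0$ exactly when $|\theta_n|<1/54$. Thus $\rho_n\le|\delta|^n$, and $\rho_n>0$ implies $-1/54<\theta_n<0$.

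*Condition (C1).* Let $(m,t)\in H$ be large. Lemmas 4.1(a) and 4.3 give $D_m(\lambda_0)=o(s_m)$. By (4.1), the other two entries defining $\rho_m$ are at least $|\gamma|^mm^{-O(1)}$. So $\rho_m\ge2s_m\ge|\delta|^m/4$, and $m$ is strong if we take $\lambda\le1/32$ in Lemma 3.2.

If $m-t\le n<m$ and $-1/54<\theta_n<0$, then $J(n)\le t\le2\varepsilon n$ by Lemma 4.1(b). Hence $D_n(\lambda_0)>4s_n$. So $\rho$ vanishes on $[m-t,m)$.

*The signal $w$.* Let $\lambda_1=e^{-L}$ be a small rational number. Put $g=-\log|\gamma|$ and $\Lambda=\log|\gamma/\delta|>0$. Consider any $n\ge1$ with $v_n>0$, $\chi_n>0$ and age $t\ge1$. Define $X,X'$ by

$$D_n(\lambda_1)=e^{-Xt}s_{m(n)},\qquad D_n(\lambda_1^2)=e^{-X't}s_{m(n)} .$$

By Lemma 4.3,

$$X'-X=\frac{L\,J(n)}{t}+O(\Theta),\qquad X'-2X=g+\frac{\Lambda\, m(n)}{t}+O(\Theta), \tag{4.3}$$

where $\Theta=t^{-1}\log(m(n)+J(n))$.

Take $L$ so large that $cL/2>g+(\kappa+1)\Lambda$. For large $(m,t)\in H$ and $n=m-t$, Lemma 4.1(c) and (4.3) put $(X,X')$ in the compact set

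$$\mathcal K=\big\{cL/2\le X,X'\le3L,\quad |X'-2X-g-\kappa\Lambda|\le\Lambda/4\big\}.$$

Cover $\mathcal K$ by finitely many bounded open rectangles with sides parallel to the axes, all contained in

$$\big\{X,X'>cL/3,\quad |X'-2X-g-\kappa\Lambda|<\Lambda/2\big\}.$$

Choose them so that $e^{-x}$ is rational for every coordinate $x$ of a corner.

Apply Lemma 3.2(a) with $y=s$, with $G$ the identity, and with $\mu=e^{-x}\le e^{-cL/3}$. This is allowed for large $L$, since the threshold for $\mu$ does not depend on $L$. For each corner coordinate $x$, we obtain a signal equal to $e^{-xt}s_{m(n)}$ whenever $v_n>0$.

Membership of $(X,X')$ in a rectangle is therefore the positivity of four signals. Each is a difference between one of these signals and $D(\lambda_1)$ or $D(\lambda_1^2)$. Let $w'$ be the maximum, over the rectangles, of the minimum of the four differences. Put $w=\min(v,\chi,w')^+$, and note that $w_0=0$.

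*Condition (C2).* By compactness, each point of $\mathcal K$ lies in some rectangle with a fixed positive margin. Hence $w'_{m-t}\ge e^{-O(t)}$. The same bound holds for $v_{m-t}$ by Lemma 3.2(b), and for $\chi_{m-t}$ by Lemma 4.1(c).

*Condition (C3).* If $w_n>0$ and the age is $t$, then $(X,X')$ lies in one of the rectangles, and so is bounded. By (4.3),

$$m(n)+J(n)=O\big(t+\log(m(n)+J(n))\big).$$

Hence $m(n)+J(n)=O(t)$ and $\Theta=o(1)$ as $t\to\infty$, uniformly in $n$. The second equation in (4.3) now gives $|m(n)/t-\kappa|<\frac12+o(1)$. Since $|m/t-\kappa|\le\frac18$, condition (C3) holds for large pairs. □

## 5. Results for specific discount functions

**5.1. Linear recurrent functions.** We can now complete the classification.

*Proof of Theorem 1.2.* Let $S$ be the shift. The operator $S-\beta_k$ lowers the degree of $p_k$ by one, killing the term if $p_k$ is constant, and preserves the other degrees. Applying such operators to a far shift of $f$ and taking linear combinations, we find that all sequences $n^j\beta_k^n$ with $j\le\deg p_k$ are signals.

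In case (iii), some aperiodic root is either repeated or larger in modulus than another root. Lemma 4.2 or Lemma 4.4 gives a clock, and Theorem 3.3 applies.

For the other cases, write $f=f_1+f_2$ for large $n$, where $f_2$ collects the terms with aperiodic roots. Choose $P\ge1$ with $\beta_k^P>0$ for all roots of $f_1$. Call a sequence *regular* if on each residue class modulo $P$ it is a real linear combination of sequences $n^j|\beta_k|^n$, with $\beta_k$ a root of $f_1$. On each class, a regular sequence has an eventually constant sign.

Let $U^\phi_n(x)$ be the value from time $n$, under $f_1$, of a deterministic Markov policy $\phi$ of period $P$. It has the form $\sum_jf_1(n+j)u_j$, where the bounded sequence $u$ depends on $n$ only through its class. Expanding $f_1(n+j)$ shows that $U^\phi_n(x)$ is regular.

Among the finitely many such policies, choose one for which $\sum_x\sum_{i<P}U^\phi_{Pn+i}(x)$ is eventually largest. The advantages

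$$A_n(x,a)=f_1(n)r(x,a)+\sum_yp(y|x,a)U^\phi_{n+1}(y)-U_n^\phi(x)$$

are regular. Suppose one of them were eventually positive on a class, and switch to $a$ at $x$ on that class. The change in value is the expected sum of the advantages collected. For large $n$ it is nonnegative everywhere, and positive at $x$ on that class. This contradicts the choice of $\phi$. Hence all $A_n\le0$ for $n\ge N$, say, and $U_n^\phi$ is then the optimal value for $f_1$.

In case (i), $f_2=0$. For large $n$ we have $\Gamma(x,n)=\{a:A_n(x,a)=0\}$, which is eventually periodic. The coefficients of our regular sequences come from geometric series of algebraic matrices and their derivatives, so they can be computed exactly. Comparing leading terms gives $\phi$ and a time after which all signs are constant on each class. Exact backward induction gives the earlier conserving sets.

In case (ii), $f_2(n)=\beta^nh(n)$, where $\beta$ is the least modulus of a root and $h$ is a trigonometric polynomial. Since $U^\phi_n$ is optimal for $f_1$, the sequence $W_n=\beta^{-n}(V_n-U_n^\phi)$ is bounded. For large $n$ it satisfies

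$$W_n(x)=\max_a\Big(\beta^{-n}A_n(x,a)+h(n)r(x,a)+\beta\sum_yp(y|x,a)W_{n+1}(y)\Big), \tag{5.1}$$

and the maximizers form $\Gamma(x,n)$.

By the minimality of $\beta$, on each class $\beta^{-n}A_n(x,a)$ is either constant or tends to $-\infty$. Actions of the second kind are eventually not conserving on that class, and we delete them there. The right side of (5.1) then defines a contraction on the Banach space of almost periodic sequences with values in $\mathbb R^{\mathbf X}$. By uniqueness of bounded solutions, $W_n$ agrees with its fixed point for large $n$. Let $\psi(n)$ be the slack of action $a$ in (5.1) at this fixed point, and put $\psi(n)=1$ on the classes where $a$ was deleted. This is the required sequence.

The set on which an almost periodic sequence is positive is empty or has bounded gaps. So no action can be nonconserving exactly at the squares, and $f$ is not universal. Finally, apply Lemma 3.1(c) to $\pm\operatorname{Im}\gamma^n$ for an aperiodic root $\gamma$. The resulting model has no eventually periodic optimal policy. □

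**5.2. Hyperbolic discounting and learning curves.** Here shifts of $f$ do not isolate its terms exactly, but they do so accurately enough.

*Proof of Theorem 1.3.* Put $g(n)=c_1+c_2(n+n_0)^{-s}$ and $\xi=e^{2\pi i\alpha}$. For any polynomial $F$ with complex algebraic coefficients, the following is a signal:

$$F(S/\beta)f(n)=\beta^n\Big(F(S)g(n)+\tfrac{c_3}2\xi^nF(\xi S)g(n)+\tfrac{c_3}2\bar\xi^{\,n}F(\bar\xi S)g(n)\Big).$$

Let $M=C+3$ and $j\in\{1,2\}$. By Hermite interpolation, choose $F$ vanishing to order $M$ at $1$ and $\bar\xi$, with $F(\xi z)\equiv\frac2{c_3}(z-1)^j$ modulo $(z-1)^M$. Since $(S-1)^Mg(n)=O(n^{-s-M})$, the signal equals

$$\beta^n\big(\xi^n(S-1)^jg(n)+O(n^{-s-M})\big).$$

Now $(S-1)g(n)\sim-sc_2n^{-s-1}$ and $(S-1)^2g(n)\sim s(s+1)c_2n^{-s-2}$. Dividing by the constants, $j=1$ gives the signal $Y'$ of Lemma 4.2, and $j=2$ gives $Y$. So $f$ has a clock, and Theorem 3.3 applies. □

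**5.3. Examples.** Let $e^{i\omega}=(3+4i)/5$. This number is not an algebraic integer, and hence is not a root of unity.

**Example 5.1.** *Three similar functions.*

The functions

$$2^{-n}\big(1+\tfrac1{10}\cos\tfrac{n\pi}3\big)+4^{-n},\qquad 2^{-n}\big(1+\tfrac1{10}\cos n\omega\big),\qquad 2^{-n}\big(1+\tfrac1{10}\cos n\omega\big)+4^{-n}$$

are positive and decreasing. They fall under cases (i), (ii) and (iii), respectively. Example 4.3 of [2] also falls under case (i).

The third function is a sum of four exponentials. Under it, there is a finite model with a state whose unique optimal action at time $n$ tells whether $n$ is prime. There is another where it is the $n$-th binary digit of $\sqrt2$.

Section 3 of [2] shows that a rapidly decaying part of a criterion can affect the policy at arbitrarily late times. Here the term $4^{-n}$ is exponentially negligible, yet it takes us from almost periodic behavior to every computable behavior.

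**Example 5.2.** *Rational models.*

The positive, decreasing function $f(n)=2^{-n}+\frac1{10}\,n\,4^{-n}\cos n\omega$ has rational values and the repeated aperiodic root $\gamma=(3+4i)/20$. The real and imaginary parts of $\gamma^n$ and $n\gamma^n$ are rational combinations of shifts of $f$. All constants in Section 3 and Lemma 4.2 can be chosen rational. For this function, the conclusions of Theorem 1.2(iii) therefore hold already for models with rational data.

**5.4. Discussion.** Theorem 1.2 settles the structure question for all linear recurrent discount functions, and the algorithmic question in cases (i) and (iii). In case (ii) each model has a computable optimal policy, by Theorem 1.1, but we do not know whether one algorithm serves all models. Value differences in that case include series such as $\sum_n\lambda^n(\cos n\omega)^+$, whose transcendence was proved in [15] using the Subspace Theorem. Deciding ties may require further results of that kind.
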